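\documentclass[11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{observation}{Observation}
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}

\title{Short Proofs of the Online Upper Bounds for\\ Power-efficient Virtual Machine Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Virtual Machine Assignment (VMA), indivisible virtual machines (VMs) are placed on identical physical machines (PMs), and an active PM with load $x$ consumes power $x^\alpha+b$, where $\alpha>1$ and $b>0$. Arjona Aroca, Fern\'andez Anta, Mosteiro, Thraves and Wang gave competitive online algorithms for this problem. We give a short proof of their main algorithmic theorem, which concerns an unlimited supply of PMs whose capacity exceeds the most efficient load. The proof sums one inequality over the VMs and yields a slightly stronger bound. It also covers smaller capacities, where their stated bound needs a correction. A second short argument proves their bound for two PMs of unlimited capacity.
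\end{abstract}

\keywords{Cloud computing, online algorithms, load balancing, competitive analysis.}

\section{Introduction}

A cloud provider pays twice for each \defn{physical machine (PM)} that it runs. One part of the power is spent on keeping the PM active, and another part grows superlinearly with its load. The first part favors gathering the \defn{virtual machines (VMs)} of the customers on few PMs, and the second favors spreading them out. Arjona Aroca et al.~\cite{vma} modeled this conflict as the \defn{Virtual Machine Assignment (VMA)} problem.

Their paper contains a range of hardness results and bounds, and does not single one out. We take as its main theorem the guarantee for its principal online algorithm, Theorem~10, and we also treat the other two online upper bounds, Theorems~11 and~12.\footnote{All theorem numbers and all remarks on the text of~\cite{vma} refer to the arXiv version.} Theorems~10 and~12 have the longest proofs in that paper. We keep the algorithms and replace their analysis. For Theorem~10, the point is that the online and the optimal solution can be compared one VM at a time, without first deriving an expression for either total.

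\parhead{Roadmap} The rest of this section fixes the model, reviews earlier work and lists the results. Section~\ref{sec:prelim} proves the only lemma that we need, and Section~\ref{sec:online} analyzes the two algorithms. Section~\ref{sec:discussion} compares the proofs with the original ones and records two corrections.

\subsection{Problem Definition}

An instance has parameters $\alpha>1$ and $b>0$, a capacity $C\in(0,\infty]$, and a finite nonempty set $D$ of VMs with loads $0<\ell(d)\le C$. For $A\subseteq D$, let $\ell(A)=\sum_{d\in A}\ell(d)$. A solution is a partition $\pi=\{A_1,A_2,\dots\}$ of $D$ among PMs $s_1,s_2,\dots$ with every $\ell(A_i)\le C$. Its power is
\[
P(\pi)=\sum_i f(\ell(A_i)),\qquad\text{where } f(0)=0 \text{ and } f(x)=x^\alpha+b \text{ for } x>0 .
\]
A power function $\mu x^\alpha+b$ reduces to this form on dividing by $\mu$.

As in~\cite{vma}, $(C,m)$-VMA is the problem with $m$ PMs of capacity $C$, and a dot marks a parameter that is unlimited. An online algorithm places each VM irrevocably before it sees the next. We write $\pi^*$ for an optimal solution, and $\rho=P(\pi)/P(\pi^*)$ for the ratio of the online solution $\pi$ on the given instance. Finally, let
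\[
x^*=\Big(\frac{b}{\alpha-1}\Big)^{1/\alpha},\qquad
z=\min\{x^*,C\},\qquad
T=\Big(\frac{b}{2^\alpha-2}\Big)^{1/\alpha},\qquad
D_s=\{d\in D:\ell(d)<x^*\}.
\]

\subsection{Related Work}

The closest work is~\cite{vma} itself, and we know of no other proof of its online upper bounds. Both algorithms, the load $x^*$ and the notion of power rate come from there. That paper also divides the power of the optimal solution among the VMs in proportion to their loads. We do so for both solutions and compare the shares directly. Charging costs to items is a classical device, used for instance in bin packing~\cite{johnson} and set cover~\cite{chvatal}.

For two PMs we use Graham's idea of examining the last job on the fullest machine~\cite{graham}. Without the fixed cost $b$, the problem becomes load balancing in the $\ell_\alpha$ norm, for which Avidor, Azar and Sgall~\cite{aas} analyze the greedy rule, including on two machines. The extremal pair of loads in our inequality~(\ref{eq:two}) is the familiar bad case for that rule, and it also occurs in the last case of the proof in~\cite{vma}.

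Csirik, D\'osa and K\'osz\'o~\cite{cdk} study $(\cdot,\cdot)$-VMA with $\alpha=2$ as scheduling with machine cost, and obtain the optimal worst-case ratio $4/3$. This does not imply Theorem~10 of~\cite{vma}, whose bound for $\alpha=2$ tends to $5/4$ as $\ell(D_s)$ grows. Balla~\cite{balla} considers integer exponents in the same model. Our proofs invoke none of these results.

\subsection{Our Results}

Table~\ref{table:results} lists what we prove. Theorem~\ref{thm:main} gives the first two rows at once. The first row implies Theorem~10 of~\cite{vma}, which has the load $\ell(D_s)\le\ell(D)$ in the denominator. The second row replaces Theorem~11 of~\cite{vma}. That theorem fails for some parameters as printed, and our bound implies it whenever $f(C)\ge C/2$ (see Section~\ref{sec:discussion}). Theorem~\ref{thm:two} gives the third row, which is exactly Theorem~12 of~\cite{vma}. We do not reprove the offline results or the lower bounds.

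\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.9}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Upper bound on $\rho$ & $\rho=1$ if & In~\cite{vma}\\
\hline\hline
$(\cdot,\cdot)$, and $(C,\cdot)$ with $x^*<C$ &
$\left(1-\frac1\alpha\left(1-\frac1{2^\alpha}\right)\right)\left(2+\frac{x^*}{\ell(D)}\right)$ &
$D_s=\emptyset$ & Thm.~10\\
\hline
$(C,\cdot)$ with $x^*\ge C$ &
$\frac{(C/2)^\alpha+b}{C^\alpha+b}\left(2+\frac{C}{\ell(D)}\right)$ &
all loads equal $C$ & Thm.~11, corrected\\
\hline
$(\cdot,2)$ & $\max\{2,(3/2)^{\alpha-1}\}$ & $\ell(D)\le T$ & Thm.~12\\
\hline
\end{tabular}
\smallskip
\caption{Online upper bounds proved in this paper, for $\alpha>1$ and $b>0$.}
\label{table:results}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

The \defn{power rate} at load $x>0$ is $\varphi(x)=f(x)/x$. Since $\varphi'(x)=((\alpha-1)x^\alpha-b)/x^2$, the rate falls until $x^*$ and rises afterwards. This gives the following.

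\begin{observation}
\label{obs:rate}
Among the feasible loads, $\varphi$ is smallest at $z$. On any closed bounded interval of positive loads, $\varphi$ is largest at an endpoint.
\end{observation}

Let a VM $d$ on a PM of load $x$ \defn{pay} $\ell(d)\varphi(x)$. In any solution, the VMs on a PM then pay exactly its power.

\begin{lemma}
\label{lem:pay}
Let $\pi$ be a solution in which every PM with two or more VMs has load at most $z$, and let $0<h\le z$. Then the PMs of $\pi$ with load at least $h$ have total power at most $\frac{\varphi(h)}{\varphi(z)}P(\pi^*)$.
\end{lemma}

\begin{proof}
Take a VM $d$ on one of these PMs. Let $x$ and $y$ be the loads of its PM in $\pi$ and in $\pi^*$, respectively. If $d$ shares its PM in $\pi$ then $x\le z$, and otherwise $x=\ell(d)\le y$. Thus $h\le x\le\max\{z,y\}$, and Observation~\ref{obs:rate} gives
\begin{equation}
\label{eq:pay}
\varphi(x)\le\max\{\varphi(h),\varphi(z),\varphi(y)\}\le\frac{\varphi(h)}{\varphi(z)}\,\varphi(y),
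\end{equation}
where the last step holds because $\varphi(h)$ and $\varphi(y)$ are both at least $\varphi(z)$. So $d$ pays in $\pi$ at most $\varphi(h)/\varphi(z)$ times what it pays in $\pi^*$. Summing over these VMs proves the lemma.
\qed
\end{proof}

\section{Online Analysis}
\label{sec:online}

\subsection{Upper Bound for $(\cdot,\cdot)$-VMA and $(C,\cdot)$-VMA}

Call a PM \defn{light} if its load lies in $(0,z/2]$. In these terms, the first algorithm of~\cite{vma} reads as follows.

\begin{algorithm}[H]
\For{each arriving VM $d$}{
\eIf{$\ell(d)\le z/2$ \textbf{and} some PM is light}
{put $d$ on a light PM\;}
{put $d$ on an empty PM\;}
}
\caption{The algorithm of~\cite{vma} for an unlimited number of PMs.}
\label{alg:many}
\end{algorithm}

\begin{theorem}
\label{thm:main}
On every instance of $(\cdot,\cdot)$-VMA or $(C,\cdot)$-VMA, Algorithm~\ref{alg:many} satisfies
\begin{equation}
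\label{eq:main}
\rho\le\frac{f(z/2)}{f(z)}\left(2+\frac{z}{\ell(D)}\right),
\end{equation}
and $\rho=1$ if no VM has load below $z$. In particular, when $x^*<C$, we have $\rho=1$ if $D_s=\emptyset$, and otherwise
\[
\rho\le\left(1-\frac1\alpha\left(1-\frac1{2^\alpha}\right)\right)\left(2+\frac{x^*}{\ell(D_s)}\right).
\]
\end{theorem}

\begin{proof}
A VM joins a nonempty PM only when both have load at most $z/2$. Hence the output $\pi$ is feasible and Lemma~\ref{lem:pay} applies to it. If no VM has load below $z$, the lemma with $h=z$ gives $\rho=1$.

In general, a light PM is created only when there is none. So at most one PM ends up light, and its power is at most $f(z/2)$. The lemma with $h=z/2$ covers all other active PMs, and therefore
\[
P(\pi)\le\frac{2f(z/2)}{f(z)}\,P(\pi^*)+f(z/2).
\]
Every VM pays at rate at least $\varphi(z)$, so $P(\pi^*)\ge\ell(D)f(z)/z$. Dividing by $P(\pi^*)$ now gives~(\ref{eq:main}).

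For the last statement, $z=x^*$ means that $b=(\alpha-1)z^\alpha$. Hence $f(z/2)/f(z)=(\alpha-1+2^{-\alpha})/\alpha$, and it remains to use $\ell(D)\ge\ell(D_s)$.
\qed
\end{proof}

\subsection{Upper Bound for $(\cdot,2)$-VMA}

The second algorithm of~\cite{vma} uses $s_1$ whenever this keeps its load within $T$, and otherwise uses a least loaded PM. Below, $A_i$ is the current set of VMs on $s_i$.

\begin{algorithm}[H]
\For{each arriving VM $d$}{
\eIf{$\ell(A_1)+\ell(d)\le T$}
{put $d$ on $s_1$\;}
{put $d$ on the less loaded PM, choosing $s_1$ in a tie\;}
}
\caption{The algorithm of~\cite{vma} for two PMs.}
\label{alg:two}
\end{algorithm}

\begin{theorem}
\label{thm:two}
On every instance of $(\cdot,2)$-VMA, Algorithm~\ref{alg:two} satisfies $\rho=1$ if $\ell(D)\le T$, and $\rho\le\max\{2,(3/2)^{\alpha-1}\}$ otherwise.
\end{theorem}

\begin{proof}
Let $L=\ell(D)$ and $K=(3/2)^{\alpha-1}$. If $L\le 2T$, then a single PM is optimal. Indeed, $b\ge(2^\alpha-2)(L/2)^\alpha$ in this range, so by convexity two active PMs consume at least $2(L/2)^\alpha+2b\ge L^\alpha+b$. This settles the case $L\le T$, where the algorithm uses only $s_1$. For $L>T$, it lets us choose $\pi^*$ with loads $u\ge v\ge0$ such that $u>T$: either $u=L$, or $u\ge L/2>T$.

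Let $x\ge y$ be the final loads of the algorithm, and let $d$ be the last VM put on the PM of load $x$. If $d$ passed the threshold test then $x\le T$, and otherwise $x-\ell(d)\le y$. Thus $x-y\le\max\{T,\ell(d)\}\le u$. Together with $x+y=u+v$, this gives $x\le u+v/2$.

The function $t^\alpha+(L-t)^\alpha$ is convex and symmetric about $L/2$, so it is nondecreasing on $[L/2,L]$. Using this, then Jensen's inequality for the mean of $u,u,v$, and then $2^{-\alpha}\le K/2$, we get
\begin{equation}
\label{eq:two}
x^\alpha+y^\alpha
\le\Big(u+\frac v2\Big)^{\alpha}+\Big(\frac v2\Big)^{\alpha}
\le\Big(\frac32\Big)^{\alpha}\,\frac{2u^\alpha+v^\alpha}{3}+\Big(\frac v2\Big)^{\alpha}
\le K(u^\alpha+v^\alpha).
\end{equation}
The fixed cost is at most $2b$ for the algorithm and at least $b$ for $\pi^*$. Hence $\rho\le\max\{2,K\}$.
\qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proofs above are complete and use nothing from this section.

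\parhead{Comparison with the original proofs}
The proof of Theorem~10 in~\cite{vma} splits each optimal PM into big and small VMs and derives a two-part lower bound on $P(\pi^*)$. It then sorts the online PMs into three types and estimates a quotient of sums in two cases. Both cases are repeated for Theorem~11. We use the same property of the power rate, but inequality~(\ref{eq:pay}) holds for big and small VMs alike and for every capacity. This removes the splitting, the two-part lower bound, the quotient estimates and the second proof.

The proof of Theorem~12 in~\cite{vma} introduces a free parameter to separate balanced from unbalanced outcomes. It also needs a backward induction on the arrivals and a maximization by calculus. Measuring the imbalance against the optimal load $u$ replaces all three by~(\ref{eq:two}).

\parhead{Small capacities}
For $x^*\ge C$, Theorem~11 of~\cite{vma} states that
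\[
\rho\le\frac{2b}{C}\left(1+\frac1{(\alpha-1)2^\alpha}\right)\left(2+\frac{C}{\ell(D)}\right).
\]
This cannot hold in general. For $\alpha=2$, $b=1/100$, $C=x^*=1/10$ and a single VM of load $C$, the right-hand side is $3/4$. The original argument does reach the factor $f(C/2)/f(C)$ of~(\ref{eq:main}), and goes wrong when it estimates that factor. Since $C^\alpha\le b/(\alpha-1)$, we have $f(C/2)\le b\,(1+\frac1{(\alpha-1)2^\alpha})$. So~(\ref{eq:main}) implies the printed bound whenever $f(C)\ge C/2$, for example under the normalization $C=1$.

\parhead{Lower bounds}
Theorem~6 of~\cite{vma} states an online lower bound of $\frac{(3/2)2^\alpha-1}{2^\alpha-1}>\frac32$ for several variants, including $(\cdot,2)$-VMA. This constant is too large, as Algorithm~\ref{alg:two} shows. Let $L=\ell(D)>T$. If $\pi^*$ uses two PMs, then~(\ref{eq:two}) gives $\rho\le(3/2)^{\alpha-1}$. If it uses one, then
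\[
\rho\le\frac{L^\alpha+2b}{L^\alpha+b}\le 1+\frac{b}{f(T)}=2-\frac1{2^\alpha-1}.
\]
For $\alpha=3/2$, both bounds are below $1.46$. The cause is an arithmetic slip: the numerator $3-2^{1-\alpha}$ in the proof of that theorem should be $3-2^{2-\alpha}$.

\parhead{Other power functions}
The proof of~(\ref{eq:main}) uses only Observation~\ref{obs:rate} and the monotonicity of $f$. It therefore applies to any $f$ that is positive, nondecreasing and convex on the positive feasible loads, provided that its rate attains a minimum and $z$ is taken to be a minimizer. The endpoint property holds because each set $\{x>0:f(x)\le\lambda x\}$ is an interval.

\section{Conclusions}

We have reproved Theorems~10 and~12 of~\cite{vma} in full, together with a corrected form of Theorem~11. With an unlimited number of PMs, the guarantee holds VM by VM: outside at most one light PM, no VM pays more than $2f(z/2)/f(z)$ times its share in an optimal solution. With two PMs of unlimited capacity, it follows by convexity once the online imbalance is bounded by the larger optimal load.

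\begin{thebibliography}{9}

\bibitem{vma}
J.~Arjona Aroca, A.~Fern\'andez Anta, M.~A. Mosteiro, C.~Thraves, and L.~Wang.
Power-efficient assignment of virtual machines to physical machines.
arXiv:1304.7121. Journal version in \emph{Future Generation Computer Systems}, 54:82--94, 2016.

\bibitem{aas}
A.~Avidor, Y.~Azar, and J.~Sgall.
Ancient and new algorithms for load balancing in the $\ell_p$ norm.
\emph{Algorithmica}, 29:422--441, 2001.

\bibitem{balla}
T.~Balla.
Online \"utemez\'es g\'epk\"olts\'eggel \'es eg\'esz kitev\H{o}s c\'elf\"uggv\'ennyel.
Student research (TDK) paper, University of Szeged, 2020. In Hungarian.

\bibitem{chvatal}
V.~Chv\'atal.
A greedy heuristic for the set-covering problem.
\emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{cdk}
J.~Csirik, G.~D\'osa, and D.~K\'osz\'o.
Online scheduling with machine cost and a quadratic objective function.
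In \emph{SOFSEM 2020: Theory and Practice of Computer Science}, pages 199--210. Springer, 2020.

\bibitem{graham}
R.~L. Graham.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal}, 45(9):1563--1581, 1966.

\bibitem{johnson}
D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L. Graham.
Worst-case performance bounds for simple one-dimensional packing algorithms.
\emph{SIAM Journal on Computing}, 3(4):299--325, 1974.

\end{thebibliography}

\end{document}
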